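\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\def\R{\mathbb{R}}
\def\oR{\overline{\R}}
\def\B{\mathbb{B}}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\lm{\lambda}
\def\ox{\bar{x}}
\def\la{\langle}
\def\ra{\rangle}
\def\id{{\rm id}}
\def\tr{{\rm tr}\,}
\def\co{{\rm co}\,}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Moreau Envelopes of Nonconvex Functions on $\R^n$\\ Are $C^2$ after a Topological Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We consider the Moreau envelope of an arbitrary proper, lower semicontinuous, and prox-bounded function on $\R^n$, with the parameter below the threshold of prox-boundedness. We prove that it becomes twice continuously differentiable after composition with a suitable homeomorphism of $\R^n$, while no critical point in the sense of Clarke is created or lost. The same holds for every real-valued lower-$C^2$ function on $\R^n$. Nothing is assumed about the critical set. The order two is optimal, since no modulus of continuity can be prescribed for the Hessian. The proof rests on a geometric theorem about stretching sets of small measure. This theorem also shows that a closed set is Lebesgue null exactly when it is the image, under a $C^1$ homeomorphism, of a set on which the derivative vanishes.
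\end{quote}

\section{Introduction}

Since the work of Moreau \cite{Moreau}, the envelopes bearing his name have served to replace a nonsmooth extended-real-valued objective by a finite and more regular one; see \cite{RW}. The value of this replacement depends on how much of the original problem is retained and on how much regularity is gained.

A good deal is retained. Khanh, Khoa, Mordukhovich, and Phat \cite{KKMP} showed that envelopes with small parameters preserve not only global but also {\em local minimizers} of prox-bounded, weakly sequentially lower semicontinuous functions on reflexive spaces. Their motivation was to bring second-order methods to bear on nonsmooth problems. For weakly convex functions, the critical points are preserved as well \cite{DD,RLP}, and so are the second-order stationary points \cite{GS}.

The gain in regularity stops short of the second order. The envelope of a general lower semicontinuous (l.s.c.) function is merely semiconcave. That of a convex function is $C^{1,1}$, but its twice differentiability requires further assumptions \cite{LS,PR}. On the other hand, local minimality does not depend on the choice of coordinates. This leads to a basic question about the reduction in \cite{KKMP}: {\em can a Moreau envelope have an arrangement of local minimizers, critical points, and level sets that no $C^2$ function has?}

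For functions of one variable, smoothing by a change of variables is understood through the work of Bruckner and Goffman \cite{BG} and of Laczkovich and Preiss \cite{LP}. Their criteria rely on the order of the real line. In several variables, $C^1$ parametrizations are available in the semialgebraic category \cite{OS}. We are not aware of a second-order result in dimensions $n\ge2$ that allows arbitrary critical sets, even for $C^{1,1}$ functions.

The {\em main goal} of this paper is to show that the answer is negative in {\em every finite dimension}. If $\ph$ is proper, l.s.c., and prox-bounded on the Euclidean space $\R^n$, and if $\lm$ is below its threshold, then $e_\lm\ph\circ h$ is $C^2$ for some {\em homeomorphism} $h$ that matches the critical points of the two functions. The same is true for every real-valued {\em lower-$C^2$} function in place of $e_\lm\ph$. Thus Moreau envelopes, lower-$C^2$ functions, and $C^2$ functions on $\R^n$ form a single class up to changes of variables. The conclusion is topological. The new Hessian vanishes at all critical points, and so growth rates are not preserved.

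Reaching $C^{1,1}$ takes only a short argument with flows. The difficulty is to pass from bounded to continuous second derivatives. A $C^{1,1}$ function may have wells of width $r$ and depth $r^2$ accumulating at every point of a complicated set. To make the Hessian tend to zero, all small wells must be stretched {\em in every direction} by factors tending to infinity, and there must be room for this in $\R^n$. The problem is related to Guth's question on expanding embeddings of sets of small volume \cite{Guth}.

Maps that expand the {\em area} of a small planar set were constructed by Fischer and Kneuss \cite{FK}. They used the covering theorem of Alberti, Cs\"ornyei, and Preiss \cite{ACP} and an iteration on exceptional sets; see \cite{DPR} for related structure theory in higher dimensions. We also iterate on exceptional sets. Stretching in one direction comes from the Moreau envelope of a solution to a Monge--Amp\`ere equation. Corrugations in the spirit of Nash \cite{Nash} and Kuiper \cite{Kuiper} transfer it to the other directions, and a log-determinant potential measures the progress.

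The rest of the paper is arranged as follows. Section~\ref{sec:prelim} collects the background material. Section~\ref{sec:stretch} constructs maps that stretch most of a small set. Section~\ref{sec:flat} combines them into a homeomorphism adapted to an arbitrary closed set. Section~\ref{sec:main} contains the main theorems and their optimality, and Section~\ref{sec:open} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $B_r(x)$ and $\B_r(x)$ for open and closed balls, $d(x;K)$ for the distance to $K$, and $|X|$ for Lebesgue measure. {\em Smooth} means $C^\infty$. Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $n$ and may change from line to line. Constants $C_s$ may also depend on $s$.

The {\em Moreau envelope} and the {\em proximal mapping} of a proper l.s.c.\ function $\ph\colon\R^n\to\oR$ are
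$$
e_\lm\ph(x):=\inf_w\Big\{\ph(w)+\frac{\|w-x\|^2}{2\lm}\Big\},\qquad
P_\lm\ph(x):=\mathop{\rm argmin}_w\Big\{\ph(w)+\frac{\|w-x\|^2}{2\lm}\Big\}.
$$
The function $\ph$ is {\em prox-bounded} if $e_\lm\ph\not\equiv-\infty$ for some $\lm>0$, and the supremum $\lm_\ph$ of such $\lm$ is its {\em threshold}. A real-valued function $\ph$ is {\em weakly convex} with constant $a$ if $\ph+\frac a2\|\cdot\|^2$ is convex. It is {\em lower-$C^2$} if it is weakly convex near each point \cite[Theorem~10.33]{RW}. In this case all the usual subdifferentials agree, and the {\em critical set} of $\ph$ is $\{x\mid0\in\partial\ph(x)\}$. For the following standard facts, see \cite[Theorem~1.25 and Example~10.32]{RW} and \cite{DD,RLP}.

\begin{Proposition}\label{moreau}
{\bf(i)} Let $\ph$ be proper, l.s.c., and prox-bounded, and let $0<\lm<\lm_\ph$. Then $P_\lm\ph$ is nonempty-valued, locally bounded, and has closed graph. The function $-e_\lm\ph$ is real-valued and lower-$C^2$, with $\partial(-e_\lm\ph)(x)=\lm^{-1}(\co P_\lm\ph(x)-x)$.

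{\bf(ii)} Let $\ph$ be $L$-Lipschitz and weakly convex with constant $1/2$. Then $e_\lm\ph(x)$ is $C^1$ in $(\lm,x)\in(0,1]\times\R^n$, satisfies $\partial_\lm e_\lm\ph=-\frac12\|\nabla e_\lm\ph\|^2$, and tends to $\ph$ uniformly as $\lm\downarrow0$. The gradient $\nabla e_\lm\ph$ is bounded by $L$, is $\lm^{-1}$-Lipschitz, and vanishes exactly on the critical set of $\ph$.
\end{Proposition}

The next statement is a special case of the existence theorem of Caffarelli, Nirenberg, and Spruck \cite[Section~7]{CNS}; see also \cite[Theorem~1.1]{Guan}. The subsolution required there is $\frac12(\|y\|^2-9)$.

\begin{Proposition}\label{cns}
Let $n\ge2$, and let $q\colon\R^n\to(0,1]$ be smooth. Then there is a strictly convex function $\psi\in C^\infty(\B_3(0))$ that vanishes on the boundary and satisfies $\det D^2\psi(y)=q(y+\nabla\psi(y))$.
\end{Proposition}

We use two consequences of the Vitali $5r$-covering lemma. Let $O$ be the union of a family of balls $B_{r_i}(x_i)$ with bounded radii, and let $Z$ be measurable. Then
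\begin{gather}
\Big|\bigcup_iB_{Lr_i}(x_i)\Big|\le(5L)^n|O|\quad\text{for }L\ge1,\label{dilate}\\
|O|\le Ct^{-1}|Z\cap O|\quad\text{if }\ |Z\cap B_{r_i}(x_i)|\ge tr_i^n\ \text{ for all }i.\label{maximal}
\end{gather}

We also need the Whitney covering associated with a bounded $1$-Lipschitz function $\ell\colon\R^n\to[0,\infty)$; cf.\ \cite[Chapter~VI]{Stein}. Take a maximal disjoint family of balls $B_{\ell_a/20}(y_a)$ with $\ell_a:=\ell(y_a)>0$. Then the balls $B_{\ell_a/8}(y_a)$ cover $\{\ell>0\}$, and $\ell_a/2\le\ell\le3\ell_a/2$ on $B_a:=B_{\ell_a/2}(y_a)$. By comparison of volumes, each $B_a$ meets at most $C$ others. Hence the indices split into at most $C$ {\em classes}, within each of which the balls $B_a$ are disjoint.

Rescaling a fixed bump function gives $\theta_a\in C_c^\infty(B_a)$ with $0\le\theta_a\le1$ and $\theta_a=1$ on $B_{\ell_a/8}(y_a)$. On $\{\ell>0\}$ put $\chi_a:=\theta_a/\sum_b\theta_b$. The derivatives of order $s$ of $\theta_a$ and $\chi_a$ are bounded by $C_s\ell^{-s}$. The {\em regularization} $\hat\ell:=\frac18\sum_a\ell_a\chi_a$, extended by zero to $\{\ell=0\}$, satisfies
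\begin{equation}\label{reg}
\ell/12\le\hat\ell\le\ell/4,\qquad\|D^s\hat\ell\|\le C_s\ell^{1-s}\ \text{ on }\{\ell>0\}.
\end{equation}
Finally, fix a smooth even probability density $\eta$ supported in $B_1(0)$. The {\em averages} of a continuous mapping $u$ are denoted by
$$
\bar u(y,t):=\int u(y+tz)\,\eta(z)\,dz.
$$

\begin{Definition}\rm
Functions $\ph,u\colon\R^n\to\R$ are {\em topologically equivalent} if $u=\ph\circ h$ for some homeomorphism $h$ of $\R^n$.
\end{Definition}

\section{Stretching of Small Sets}\label{sec:stretch}

In this section we construct a diffeomorphism that stretches most of a given small set in all directions, while it contracts no direction at any point by more than a factor close to one. The first lemma provides one direction of stretching.

\begin{Lemma}\label{ma}
Let $B$ be an open ball of radius $R$, and let $X$ be a compact set with $|X|\le(\alpha R)^n$, where $0<\alpha\le c$. Then there is a smooth mapping $p\colon B\to\R^n$ with symmetric Jacobian such that
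$$
\|p\|\le C\alpha R,\qquad0\preceq Dp\preceq I,\qquad\tr Dp\ge1/2\ \text{ on }X\cap B.
$$
\end{Lemma}

\begin{proof}
By rescaling, suppose that $B=B_1(0)$. Choose a smooth function $q\colon\R^n\to(0,1]$ with $q=1$ on $X$ and $\int q\le2\alpha^n$. For $n=1$, take $p(x):=\int_{-\infty}^xq$. For $n\ge2$, take $\psi$ from Proposition~\ref{cns}. The mapping $T:=\id+\nabla\psi$ is injective with $\det DT\ge1$, and so
$$
|\nabla\psi(B_3(0))|=\int_{B_3(0)}q\circ T\le\int q\le2\alpha^n.
$$
Put $M:=-\min\psi$. If $\|v\|<M/6$, then $\psi-\la v,\cdot\ra$ attains its minimum inside the ball, and hence $v\in\nabla\psi(B_3(0))$. This yields $M\le C\alpha\le1$. By convexity, $\|\nabla\psi\|\le M$ on $\B_2(0)$. Brouwer's theorem for $y\mapsto x-\nabla\psi(y)$ now shows that $B\subset T(\B_2(0))$.

Define $p(x):=x-T^{-1}(x)=\nabla\psi(T^{-1}(x))$, which is the gradient of the Moreau envelope $e_1\psi$. Then $\|p\|\le M$ and $Dp(x)=I-(I+D^2\psi(y))^{-1}$, where $y=T^{-1}(x)$. For $x\in X$ we have $\det D^2\psi(y)=1$. Thus $D^2\psi(y)$ has an eigenvalue at least $1$, and $Dp(x)$ has an eigenvalue at least $1/2$.
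\end{proof}

From now on, $m$ is an integer that is sufficiently large in terms of $n$, and
$$
\ve:=m^{-1/4},\qquad\beta:=m^{-2},\qquad\Lambda:=\exp(m^{4/5}).
$$
A {\em scale} is a $1$-Lipschitz function $\ell\colon\R^n\to(0,1]$ with $\inf\ell>0$. A compact set $U$ is {\em $t$-sparse above $\ell$} if $|U\cap B_r(y)|\le tr^n$ whenever $y\in\R^n$ and $r\ge\ell(y)$. The next lemma localizes Lemma~\ref{ma} and leaves $U$ sparse at a finer scale.

\begin{Lemma}\label{local}
Let $U$ be $t$-sparse above $\ell$, where $0<t\le\beta^{2n}$. Then $U$ is $\beta^{-2n}t$-sparse above a scale $\ell'\le\beta^2\ell$ for which the following holds. There are a smooth mapping $p\colon\R^n\to\R^n$ and a field $A$ of symmetric matrices such that $0\preceq A\preceq I$, $\tr A\ge1/2$ on $U$, and
\begin{equation}\label{p}
\|p\|\le C\beta^2\ell,\qquad Dp=A+O(\beta),\qquad\|D^2p\|\le C/(\beta\ell').
\end{equation}
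\end{Lemma}

\begin{proof}
Put $t':=\beta^{-2n}t$, and call a ball $B_r(z)$ {\em heavy} if $|U\cap B_r(z)|>t'r^n$. A heavy ball satisfies $r<\ell(z)$. Hence $t'r^n<t\ell(z)^n$, i.e., $r<\beta^2\ell(z)$. As $U$ is compact, we can choose $0<r_0\le\beta^2\inf\ell$ so small that $U^0:=U+\B_{r_0}(0)$ satisfies $|U^0\setminus U|\le(\beta^2\inf\ell)^n$. Define
$$
\ell'(y):=\max\big\{r_0,\ \sup\{r-\|y-z\|\mid B_r(z)\text{ is heavy}\}\big\}.
$$
This is a scale with $\ell'\le\beta^2\ell$. No ball $B_r(y)$ with $r>\ell'(y)$ is heavy, and so $U$ is $t'$-sparse above $\ell'$.

The compact set $W:=\bigcup_{y\in U}\B_{\ell'(y)/2}(y)$ is covered by $U^0$ and the heavy balls. Take the Whitney covering for $\ell$. A heavy ball that meets $\overline{B_a}$ has radius at most $2\beta^2\ell_a$, and thus lies in $B_{\ell_a}(y_a)$. By \eqref{maximal},
$$
|W\cap\overline{B_a}|\le C(t/t')\ell_a^n+t\ell_a^n+|U^0\setminus U|\le C\beta^{2n}\ell_a^n.
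$$
Apply Lemma~\ref{ma} to $B_a$ and $W\cap\overline{B_a}$ to get $p_a$ with $\|p_a\|\le C\beta^2\ell_a$. Put $p_*:=\sum_a\chi_ap_a$ and $A_*:=\sum_a\chi_aDp_a$. Then $\|p_*\|\le C\beta^2\ell$, $Dp_*=A_*+O(\beta^2)$, $0\preceq A_*\preceq I$, and $\tr A_*\ge1/2$ on $W$.

Now let $p(y):=\bar p_*(y,\beta\hat{\ell'}(y))$ and $A(y):=\bar A_*(y,\beta\hat{\ell'}(y))$. For $y\in U$ these averages involve only points of $W$, which gives the trace bound. The first two estimates in \eqref{p} follow from \eqref{reg} and differentiation under the integral sign. Since $p_*$ is $C$-Lipschitz, the second derivatives of $\bar p_*$ at $(y,r)$ are $O(1/r)$. Together with \eqref{reg}, this gives the third estimate.
\end{proof}

The mapping $\id+\ve p$ stretches $U$ in some direction, but repeating it could stretch the same direction each time. We prevent this by inserting a corrugation. The derivative of the inverse of the map constructed so far will be a smooth field $F$ of invertible matrices. Call such a field {\em slow at the scale $\ell$} if $\|F^{-1}\partial_vF\|\le\beta/\ell$ for all unit vectors $v$. Gronwall's inequality then yields
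\begin{equation}\label{slow}
F(z)=F(y)\big(I+O(\beta)\big)\quad\text{whenever }\|z-y\|\le\ell(y)/2.
\end{equation}
The progress is measured by the potential
$$
\Phi(F):=\log\det(FF^T+\tau^2I),\qquad\tau:=\ve\beta.
$$
Multiplying $F$ on either side by $I+O(\beta)$ changes each singular value by a factor $1+O(\beta)$. It therefore changes $\Phi(F)$ by $O(\beta)$, whatever the condition number of $F$ is.

\begin{Lemma}\label{step}
Let $U$ be $t$-sparse above $\ell$ with $0<t\le\beta^{2n}$, and let $F$ be slow at the scale $\ell$. Then there is a list of at most $J=J(n)$ smooth diffeomorphisms of $\R^n$ with the following properties. For each $h$ in the list, define $F^+$ by $F^+(h(y)):=F(y)Dh(y)^{-1}$.

{\bf(i)} $\|h(y)-y\|\le\beta\ell(y)$ and $Dh(y)=I+O(\ve)$ for all $y$.

{\bf(ii)} There is a scale $\ell^+$ with $\ell^+\circ h\le\beta\ell$ at which $F^+$ is slow and above which $h(U)$ is $\beta^{-6n}t$-sparse.

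{\bf(iii)} $\|F^+(h(y))\|\le(1+C\beta)\|F(y)\|$ and $\Phi(F^+(h(y)))\le\Phi(F(y))+C\beta$ for all $y$.

{\bf(iv)} For each $y\in U$ with $\|F(y)\|>2\ve$, at least one $h$ in the list satisfies
\begin{equation}\label{gain}
\Phi(F^+(h(y)))\le\Phi(F(y))-\ve^3/(10n).
\end{equation}
\end{Lemma}

\begin{proof}
Take $\ell',p,A$ from Lemma~\ref{local}, and take the Whitney covering for $\ell$. Let $\sigma_1^a\ge\dots\ge\sigma_n^a$ be the singular values of $F_a:=F(y_a)$, and let $\xi_1^a,\dots,\xi_n^a$ be corresponding orthonormal right singular vectors. The list is indexed by a class $\mathcal C$ of the covering, an index $k\in\{1,\dots,n\}$, and a phase $\vartheta\in\{0,\pi/2,\pi,3\pi/2\}$. Given these data, let $v_a:=\xi_k^a$ if $\sigma_k^a\le\beta\sigma_1^a$, and $v_a:=0$ otherwise. In both cases $v_a\perp\xi_1^a$. With $\omega_a(y):=\la\xi_1^a,y\ra/(\beta\ell_a)+\vartheta$, define
\begin{gather*}
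w:=\ve\beta\sum_{a\in\mathcal C}\ell_a\theta_a(\sin\omega_a)\,v_a,\qquad
E:=\ve\sum_{a\in\mathcal C}\theta_a(\cos\omega_a)\,v_a(\xi_1^a)^T,\\
h:=\id+w+\ve(I-E)^Tp.
\end{gather*}
The summands have disjoint supports. Hence $E^2=0$ and $(I+E)^{-1}=I-E$. We also have $Dw=E+O(\beta)$, $\|D^2w\|\le C/(\beta\ell)$, and $\|D^sE\|\le C(\beta\ell)^{-s}$ for $s=1,2$. Combining this with \eqref{p} gives $\|h-\id\|\le C\ve\beta\ell$, $\|D^2h\|\le C/(\beta\ell')$, and
\begin{equation}\label{Dh}
Dh=(I+\ve A')(I+E)+O(\beta),\quad\text{where }A':=(I-E)^TA(I-E)\succeq0.
\end{equation}
This proves (i), which also shows that $h$ is a diffeomorphism.

To verify (ii), put $\ell^+:=\beta^3\ell'\circ h^{-1}$. By the product and chain rules, for unit vectors $v$ we have
$$
\|(F^+)^{-1}\partial_vF^+\|\circ h\le\frac{C\beta}{\ell}+\frac{C}{\beta\ell'}\le\frac{\beta}{\ell^+\circ h}.
$$
If $r\ge\ell^+(h(y))$, then $\beta^{-3}r\ge\ell'(y)$, and so
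$$
|h(U)\cap B_r(h(y))|\le2|U\cap B_{\beta^{-3}r}(y)|\le2\beta^{-5n}tr^n\le\beta^{-6n}tr^n.
$$

To verify (iii), fix $y$ and an index $a$ with $y\in B_a$, taking $a\in\mathcal C$ if possible. We omit the superscript $a$. Then $E(y)=bv_a\xi_1^T$ with $|b|\le\ve$. The choice of $v_a$ ensures that
$$
\|F_aE(y)F_a^{-1}\|\le\|F_av_a\|/\sigma_1\le\beta,
$$
and hence $F_a(I-E(y))=(I+O(\beta))F_a$. Using \eqref{slow} and \eqref{Dh}, we arrive at
\begin{equation}\label{key}
F^+(h(y))=\big(I+O(\beta)\big)\,F_a\,\big(I+\ve A'(y)\big)^{-1}\big(I+O(\beta)\big).
\end{equation}
This gives the norm estimate. Since $0\preceq\ve A'\preceq\frac12I$, we have $(I+\ve A')^{-2}\preceq I-\ve A'$. The monotonicity and concavity of $\log\det$ now yield
\begin{equation}\label{potential}
\Phi(F^+(h(y)))\le\Phi(F(y))+C\beta-\ve\sum_{j=1}^n\frac{\sigma_j^2}{\sigma_j^2+\tau^2}\la A'(y)\xi_j,\xi_j\ra.
\end{equation}
All terms of the sum are nonnegative, which completes the proof of (iii).

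Finally, let $y$ be as in (iv). Choose $a$ with $\theta_a(y)=1$, and let $\mathcal C$ be its class. By \eqref{slow}, $\sigma_1\ge\ve$. Write $A_{ij}:=\la A(y)\xi_i,\xi_j\ra$ and choose $k$ with $A_{kk}\ge1/(2n)$. If $\sigma_k>\beta\sigma_1$, then $\sigma_k\ge\tau$ and $A'(y)=A(y)$. So the $k$th term of the sum in \eqref{potential} is at least $1/(4n)$. Otherwise $v_a=\xi_k$, and one of the four phases gives $b^2\ge\ve^2/2$ and $bA_{1k}\le0$. For this phase,
$$
\la A'(y)\xi_1,\xi_1\ra=A_{11}-2bA_{1k}+b^2A_{kk}\ge\ve^2/(4n),
$$
and the first term of the sum is at least $\ve^2/(8n)$. Since $\beta=\ve^8$, we get \eqref{gain} in both cases.
\end{proof}

Now we apply this lemma $m$ times. The result is stated for the inverse of the stretching map.

\begin{Proposition}\label{round}
Let $U$ be compact with $|U|\le m^{-12nm}$. Then there is a smooth diffeomorphism $\Gamma$ of $\R^n$ for which the following assertions hold:

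{\bf(i)} $\|\Gamma-\id\|\le\ve$, $\|D\Gamma\|\le1+\ve$, and $\|(D\Gamma)^{-1}\|\le\Lambda$ everywhere.

{\bf(ii)} The set $Z:=\{y\in\Gamma^{-1}(U)\mid\|D\Gamma(y)\|>3\ve\}$ satisfies $|Z|\le\exp(-cm)|U|$.

{\bf(iii)} For all $y\in\R^n$ and $0<r\le1/4$, there is an invertible matrix $F$ with $\|F\|\le1+\ve$ and $\|F^{-1}\|\le\Lambda$ such that
$$
\big\|F^{-1}\big(\Gamma(z)-\Gamma(y)\big)-(z-y)\big\|\le C\ve r\quad\text{for all }z\in\B_r(y).
$$
\end{Proposition}

\begin{proof}
Start with $\Gamma_0:=\id$, $\ell_0\equiv1$, and $N_0\equiv0$. Suppose that $i<m$, that $F_i:=D\Gamma_i$ is slow at the scale $\ell_i$, and that $U_i:=\Gamma_i^{-1}(U)$ is $\beta^{6n(m-i)}$-sparse above $\ell_i$. These conditions hold for $i=0$. Apply Lemma~\ref{step}, and say that $h$ {\em succeeds} at $y\in U_i$ if either $\|F_i(y)\|\le2\ve$ or \eqref{gain} holds. At each point of $U_i$, some member of the list succeeds. Hence one member $h_i$ succeeds on a set $S_i\subset U_i$ that carries at least the fraction $1/J$ of $\int_{U_i}2^{-N_i}$. Put
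$$
\Gamma_{i+1}:=\Gamma_i\circ h_i^{-1},\qquad\ell_{i+1}:=\ell^+,\qquad N_{i+1}\circ h_i:=N_i+{\bf1}_{S_i}.
$$
Lemma~\ref{step}(ii) allows us to continue. Let $\Gamma:=\Gamma_m$.

For $y\in\R^n$, write $y^m:=y$ and $y^i:=h_i^{-1}(y^{i+1})$. Since $\ell_{i+1}(y^{i+1})\le\beta\ell_i(y^i)$, we have
\begin{equation}\label{tail}
\|y^i-y\|\le2\beta\ell_i(y^i).
\end{equation}
Moreover, $\|F_i\|\le(1+C\beta)^m\le1+\ve$ and $\|F_i^{-1}\|\le(1+C\ve)^m\le\Lambda$ for all $i$. This justifies (i).

By the choice of $h_i$ and a change of variables,
$$
\int_{U_m}2^{-N_m}\le\Big[(1+C\ve)\Big(1-\frac1{2J}\Big)\Big]^m|U|\le\exp\Big(-\frac m{3J}\Big)|U|.
$$
If $y\in Z$, then Lemma~\ref{step}(iii) shows that $\|F_i(y^i)\|>2\ve$ for all $i$. Thus every success along the points $y^i$ is an instance of \eqref{gain}. Since $\Phi\ge2n\log\tau$, it follows that
$$
N_m(y)\,\ve^3/(10n)\le\Phi(I)-2n\log\tau+Cm\beta\le C\log m.
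$$
Hence $N_m\le Cm^{3/4}\log m$ on $Z$, and Chebyshev's inequality gives (ii).

To verify (iii), let $i\le m$ be the largest index with $\ell_i(y^i)\ge4r$, and put $F:=F_i(y^i)$. We claim that $z^i-y^i=z-y+O(\ve r)$ for $z\in\B_r(y)$. This is trivial if $i=m$. Otherwise $\ell_{i+1}(y^{i+1})<4r$, and \eqref{tail} gives $\|y^{i+1}-y\|\le8\beta r$. By \eqref{tail} for $z$ and the Lipschitz property of $\ell_{i+1}$,
$$
\|z^{i+1}-z\|\le2\beta\big(4r+8\beta r+r+\|z^{i+1}-z\|\big).
$$
Therefore $z^{i+1}-y^{i+1}=z-y+O(\beta r)$, and the claim follows from $Dh_i=I+O(\ve)$. In particular, $\|z^i-y^i\|\le2r\le\ell_i(y^i)/2$. By \eqref{slow},
$$
\Gamma(z)-\Gamma(y)=\Gamma_i(z^i)-\Gamma_i(y^i)=F\big(z^i-y^i+O(\beta r)\big),
$$
which completes the proof.
\end{proof}

\section{Homeomorphisms Adapted to Closed Sets}\label{sec:flat}

Proposition~\ref{round} leaves an exceptional set and gives no bound on second derivatives. We deal with both issues by averaging over balls whose radii are comparable to the distance from a given closed set. For a nonempty closed set $K$ and a set $X\subset\R^n\setminus K$, put
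$$
\rho_K(x):=\min\{1,d(x;K)\},\qquad\mu_K(X):=\Big|\bigcup_{x\in X}B_{\rho_K(x)}(x)\Big|.
$$
Unlike smallness of $|X|$, smallness of $\mu_K(X)$ forces every point of $X$ to be close to $K$.

\begin{Lemma}\label{average}
Let $K$ be nonempty and closed, and let $X$ have compact closure in $\R^n\setminus K$ with $\mu_K(X)\le m^{-13nm}$. Then there is a $C^1$ diffeomorphism $g$ of $\R^n$, smooth outside $K':=g^{-1}(K)$, such that:

{\bf(i)} $\|g-\id\|\le C\ve$, $\|Dg\|\le1+C\ve$, and $\|(Dg)^{-1}\|\le2\Lambda$ everywhere.

{\bf(ii)} $\|D^sg\|\le C_s\ve\rho_{K'}^{1-s}$ outside $K'$ for all $s\ge2$.

{\bf(iii)} The set $X':=\{y\in g^{-1}(X)\mid\|Dg(y)\|>\sqrt\ve\}$ satisfies $\mu_{K'}(X')\le\exp(-cm)\mu_K(X)$.
\end{Lemma}

\begin{proof}
The set $U:=\bigcup_{x\in\overline X}\B_{2\Lambda\rho_K(x)}(x)$ is compact and lies in $\bigcup_{x\in X}B_{3\Lambda\rho_K(x)}(x)$. By \eqref{dilate},
$$
|U|\le(15\Lambda)^n\mu_K(X)\le m^{-12nm}.
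$$
Take $\Gamma$ and $Z$ from Proposition~\ref{round}. Put $K':=\Gamma^{-1}(K)$ and $\rho:=\rho_{K'}$, and define
$$
g(y):=\bar\Gamma(y,\hat\rho(y)).
$$
The mapping $\bar\Gamma$ is smooth on $\R^n\times\R$, and $\partial_t\bar\Gamma(\cdot,0)=0$ because $\eta$ is even. In view of \eqref{reg}, it follows that $g$ is $C^1$, with $g=\Gamma$ and $Dg=D\Gamma$ on $K'$.

Fix $y\notin K'$, and take $F$ from Proposition~\ref{round}(iii) for $r:=\hat\rho(y)$. Write
$$
\Gamma(z)=\Gamma(y)+F\big(z-y+R(z)\big),
$$
so that $R=O(\ve r)$ on $\B_r(y)$. Differentiating the kernel shows that the derivatives of order $s$ of $\bar R$ at $(y,r)$ are bounded by $C_s\ve r^{1-s}$. Averaging leaves affine mappings unchanged. Hence \eqref{reg} gives (ii) together with
\begin{equation}\label{Dg}
g(y)=\Gamma(y)+O(\ve),\qquad Dg(y)=F\big(I+O(\ve)\big),\qquad Dg(y)=\overline{D\Gamma}(y,r)+O(\ve).
\end{equation}
This proves (i). Being a proper local diffeomorphism of $\R^n$, the mapping $g$ is a diffeomorphism. Since $g(K')=K$, we indeed have $K'=g^{-1}(K)$.

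To verify (iii), let $y\in X'$, $x:=g(y)$, and $r:=\hat\rho(y)$. The inverse of $g$ is $2\Lambda$-Lipschitz, and so $\rho(y)\le2\Lambda\rho_K(x)$. As $x$ is an average of $\Gamma$ over $B_r(y)$, each $z\in B_r(y)$ satisfies $\|\Gamma(z)-x\|\le4r\le\rho(y)$. Thus $B_r(y)\subset\Gamma^{-1}(U)$, and the last formula in \eqref{Dg} implies that
$$
\sqrt\ve<\|Dg(y)\|\le C\ve+C\rho(y)^{-n}|Z\cap B_{\rho(y)}(y)|.
$$
Hence $|Z\cap B_{\rho(y)}(y)|\ge\ve\rho(y)^n$. By \eqref{maximal},
$$
\mu_{K'}(X')\le C\ve^{-1}|Z|\le C\ve^{-1}(15\Lambda)^n\exp(-cm)\mu_K(X).
$$
Since $\log(\Lambda^n/\ve)=o(m)$, assertion (iii) follows with a smaller constant $c$.
\end{proof}

We are ready for the geometric theorem on which our main results rest.

\begin{Theorem}[\bf homeomorphisms that are flat at a closed set]\label{flat}
Let $K\subset\R^n$ be nonempty and closed, and let $0<\gamma\le1$. Then there is a $(1+\gamma)$-Lipschitz homeomorphism $g$ of $\R^n$ with $\|g-\id\|\le\gamma$ such that the following assertions hold for $K':=g^{-1}(K)$:

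{\bf(i)} $g$ is a smooth diffeomorphism of $\R^n\setminus K'$ onto $\R^n\setminus K$.

{\bf(ii)} Whenever points $y\notin K'$ converge to a point of $K'$, we have
$$
\|Dg(y)\|+d(g(y);K)\,\|D^2g(y)\|\to0.
$$

{\bf(iii)} If $|K|=0$, then $g$ is $C^1$ on $\R^n$ and $Dg=0$ on $K'$.
\end{Theorem}

\begin{proof}
{\em Construction.} Put $m_j:=j^8$, so that the corresponding value of $\ve$ is $j^{-2}$, and let $\delta_j:=m_j^{-13nm_j}$. Note that $\log(\delta_j/\delta_{j+1})=O(j^7\log j)=o(m_j)$. Thus we can fix $j_0$ so large that Lemma~\ref{average} applies with $m=m_j$ for $j\ge j_0$, and that its constants satisfy
$$
\exp(-cm_j)\delta_j\le\frac{\delta_{j+1}}2\ \ (j\ge j_0),\qquad\prod_{j\ge j_0}(1+Cj^{-2})\le1+\gamma.
$$
All indices below are at least $j_0$. Put $L_j:=\exp(\sum_{i<j}m_i)$ and
$$
W_j:=\{x\in\B_j(0)\mid0<d(x;K)\le r_j\},\qquad V_j:=\{x\in W_j\mid d(x;K)\ge r_{j+1}\},
$$
where the numbers $r_j\in(0,1)$ decrease to zero so fast that $(10L_j^2)^n\mu_K(W_j)\le\delta_j/2$. Such a choice is possible. Indeed, $\mu_K(W_j)$ is at most the measure of $\{x\in\B_{j+1}(0)\mid0<d(x;K)<2r_j\}$, which tends to zero with $r_j$.

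We construct $C^1$ diffeomorphisms $G_j$, sets $K_j:=G_j^{-1}(K)$, and sets $X_j$ with compact closure in $\R^n\setminus K_j$ and $\mu_{K_j}(X_j)\le\delta_j$. Start with $G_{j_0}:=\id$ and $X_{j_0}:=V_{j_0}$. Given $G_j$ and $X_j$, apply Lemma~\ref{average} to $K_j,X_j,m_j$ to get $g_j$ and $X_j'$, and put
$$
G_{j+1}:=G_j\circ g_j,\qquad X_{j+1}:=X_j'\cup G_{j+1}^{-1}(V_{j+1}).
$$
Each $G_j$ obtained in this way is $(1+\gamma)$-Lipschitz and has an $L_j$-Lipschitz inverse. So for $y=G_j^{-1}(x)$ with $x\notin K$, it maps $B_{\rho_{K_j}(y)}(y)$ into $B_{2L_j\rho_K(x)}(x)$. By \eqref{dilate},
\begin{equation}\label{shell}
\mu_{K_j}\big(G_j^{-1}(W_j)\big)\le L_j^n(10L_j)^n\mu_K(W_j)\le\delta_j/2.
\end{equation}
Using this for $j+1$ together with Lemma~\ref{average}(iii), we get $\mu_{K_{j+1}}(X_{j+1})\le\delta_{j+1}$, as required.

{\em Convergence.} Both $\|G_{j+1}-G_j\|$ and $\|G_{j+1}^{-1}-G_j^{-1}\|$ are at most $Cj^{-2}$. Hence $G_j$ and $G_j^{-1}$ converge uniformly to mutually inverse continuous mappings $g$ and $g^{-1}$. The mapping $g$ is $(1+\gamma)$-Lipschitz, and $\|g-\id\|\le\gamma$.

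For $x\notin K$, write $x_j:=G_j^{-1}(x)$. Then $\rho_{K_j}(x_j)\ge\rho_K(x)/2$, and so
\begin{equation}\label{higher}
\|D^sg_j(x_{j+1})\|\le C_sj^{-2}\rho_K(x)^{1-s}\quad\text{for }s\ge2.
\end{equation}
The numbers $a_{s,j}:=\rho_K(x)^{s-1}\|D^sG_j(x_j)\|$ satisfy $a_{1,j}\le2$ and, by the chain rule,
$$
a_{s,j+1}\le(1+Cj^{-2})^sa_{s,j}+C_sj^{-2}\max_{1\le s'<s}a_{s',j}\quad\text{for }s\ge2.
$$
Induction on $s$ gives $a_{s,j}\le C_s$. By the Arzel\`a--Ascoli theorem, $G_j\to g$ with all derivatives locally uniformly outside $K'$. Interpolating between the bounds on $g_j-\id$ and $D^2g_j$ on the ball of radius $\rho_K(x)/4$ about $x_{j+1}$, we obtain $\|Dg_j(x_{j+1})-I\|\le Cj^{-2}/\rho_K(x)$. Therefore the infinite product
\begin{equation}\label{product}
Dg(g^{-1}(x))=Dg_{j_0}(x_{j_0+1})\,Dg_{j_0+1}(x_{j_0+2})\cdots
\end{equation}
is invertible. This proves (i).

{\em Behavior near $K'$.} Let $x\in W_k$. Then $x\in V_l$ for some $l\ge k$, and hence $x_l\in X_l$. The inclusion $x_j\in X_j$ implies that $c\rho_K(x)^n\le\delta_j$, and so it fails for large $j$. Let $i\ge l$ be the first index with $x_{i+1}\notin X_{i+1}$. By the definition of $X_i'$,
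\begin{equation}\label{small}
\|Dg_i(x_{i+1})\|\le1/i\le1/k.
\end{equation}
Thus the product \eqref{product} has norm at most $C/k$. The second derivative of a finite composition of the maps $g_j$ is a sum over $j$, whose $j$th term contains $D^2g_j$ once and each of the other first derivatives once or twice. By \eqref{higher} and \eqref{small}, the terms with $j\ne i$ are at most $Cj^{-2}/(k\rho_K(x))$, while the term with $j=i$ is at most $Ci^{-2}/\rho_K(x)$. Passing to the limit gives
$$
\|Dg(y)\|+\rho_K(g(y))\|D^2g(y)\|\le C/k\quad\text{whenever }g(y)\in W_k,
$$
which proves (ii).

Suppose now that $|K|=0$, and put $O_k:=\{x\in B_k(0)\mid d(x;K)<r_k\}$. For $j>k$, the preceding argument shows that $\|DG_j\|\le C/k$ at all points of $G_j^{-1}(O_k)$ outside $K_j\cup X_j\cup G_j^{-1}(W_j)$. Since $K_j$ is null, \eqref{shell} shows that this exceptional set has measure at most $2\delta_j$. The derivatives $DG_j$ are uniformly bounded and converge weakly$^*$ to $Dg$. Hence $\|Dg\|\le C/k$ almost everywhere on the open set $g^{-1}(O_k)$. So $g$ has arbitrarily small Lipschitz constants near each point of $K'$, which together with (i) proves (iii).
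\end{proof}

By the area formula, a $C^1$ mapping of $\R^n$ to itself sends the zeros of its derivative to a null set. Assertion (iii) provides the converse within the class of homeomorphisms.

\begin{Corollary}
A closed set $K\subset\R^n$ is Lebesgue null if and only if there is a homeomorphism $g$ of $\R^n$ of class $C^1$ with $Dg=0$ on $g^{-1}(K)$.
\end{Corollary}

\section{Relationships with $C^2$ Functions}\label{sec:main}

To apply Theorem~\ref{flat}, we first bring the given function to a form with bounded second derivatives. The two lemmas below do this by the path method of Moser \cite{Moser}.

\begin{Lemma}\label{c11}
Let $\ph\colon\R^n\to\R$ be lower-$C^2$. Then there are a Lipschitz function $\psi$, a number $\lm>0$, and a homeomorphism $h$ of $\R^n$ such that $\ph\circ h=e_\lm\psi$. Moreover, the gradient of $e_\lm\psi$ is bounded and Lipschitz, and $h$ maps its zero set onto the critical set of $\ph$.
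\end{Lemma}

\begin{proof}
Let $a_k\ge1$ bound the Lipschitz and weak convexity constants of $\ph$ on $\B_{k+3}(0)$. Choose $R_k\ge ka_k$ with $R_{k+1}\ge2R_k$, and put
$$
\Theta(y):=\sum_{k\ge1}\frac{y}{(R_k^2+\|y\|^2)^{1/2}}.
$$
This mapping is smooth and proper with $D\Theta\succ0$, and so it is a diffeomorphism. If $R_k\le\|y\|\le R_{k+1}$, then $\|\Theta(y)\|\le k+2$ and $\|D\Theta(y)\|+\|D^2\Theta(y)\|\le Ck/R_k\le C/a_k$. The bounds with $k=1$ also hold for $\|y\|\le R_1$. Hence $\psi:=\ph\circ\Theta$ is $C$-Lipschitz. For $v\in\partial\ph(\Theta(y))$ and all $z$ near $y$, we get
$$
\psi(z)\ge\psi(y)+\la D\Theta(y)^Tv,z-y\ra-C\|z-y\|^2.
$$
Thus the continuous function $\psi+C\|\cdot\|^2$ has a local affine support at every point, and so it is convex. The diffeomorphism $\Theta$ maps the critical set of $\psi$ onto that of $\ph$. Since $e_1(\lm\psi)=\lm e_\lm\psi$, we may multiply $\ph$ by a small positive constant and suppose that $\psi$ satisfies the assumptions of Proposition~\ref{moreau}(ii) with $L=1$.

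Consider the equation $x'(\lm)=\frac12\nabla e_\lm\psi(x(\lm))$ on $(0,1]$. Its solutions have speed at most $1/2$ and thus extend to $\lm=0$. The mapping $\Psi\colon x(1)\mapsto x(0)$ is a uniform limit of continuous mappings. It satisfies $\|\Psi-\id\|\le1/2$ and fixes the critical points of $\psi$. The identity $\partial_\lm e_\lm\psi=-\frac12\|\nabla e_\lm\psi\|^2$ shows that $e_\lm\psi(x(\lm))$ is constant. Hence $e_1\psi=\psi\circ\Psi$.

If $\delta(\lm)$ is the distance between two solutions, then Gronwall's inequality yields
$$
\delta(1)\le\lm^{-1/2}\delta(\lm)\le\lm^{-1/2}\big(\delta(0)+\lm\big).
$$
Letting $\lm\downarrow0$, we see that $\delta(0)=0$ implies $\delta(1)=0$. So $\Psi$ is injective and proper, and it is a homeomorphism of $\R^n$ by invariance of domain. It remains to put $h:=\Theta\circ\Psi$.
\end{proof}

\begin{Lemma}\label{smoothoff}
Let $f\colon\R^n\to\R$ have a bounded and $1$-Lipschitz gradient with zero set $K$. Then there is a homeomorphism $h$, fixing $K$ pointwise, such that $\tilde f:=f\circ h$ is smooth outside $K$ and
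\begin{gather}
0<\|\nabla\tilde f(x)\|\le2d(x;K),\qquad\|D^2\tilde f(x)\|\le C\qquad\text{for }x\notin K,\label{f1}\\
|\tilde f(x)-\tilde f(x_0)|\le C\|x-x_0\|^2\qquad\text{for }x\in\R^n,\ x_0\in K.\label{f2}
\end{gather}
\end{Lemma}

\begin{proof}
Put $\ell:=\|\nabla f\|\le d(\cdot;K)$ and $\tilde f(x):=\bar f(x,\kappa\hat\ell(x))$, where $\kappa=\kappa(n)>0$ is small. For $t>0$, the evenness of $\eta$ gives
$$
|\bar f-f|\le t^2,\qquad\|\nabla_x\bar f-\nabla f\|\le t,\qquad|\partial_t\bar f|\le t,\qquad\|D^2\bar f\|\le C.
$$
By \eqref{reg}, we have $|\tilde f-f|\le\kappa^2\ell^2$ everywhere, while $\|\nabla\tilde f-\nabla f\|\le\ell/2$ and $\|D^2\tilde f\|\le C$ outside $K$. This yields \eqref{f1} and \eqref{f2}.

Let $f_t:=(1-t)f+t\tilde f$ for $t\in[0,1]$. The vector field $(f-\tilde f)\nabla f_t/\|\nabla f_t\|^2$ is locally Lipschitz outside $K$, and its norm is at most $\ell$. Hence $\ell$ changes by a factor of at most $3$ along its trajectories. These exist for all $t\in[0,1]$ in both directions and move a point $x$ by at most $3\ell(x)$. Thus the time-one map extends by the identity on $K$ to a homeomorphism $\Xi$ of $\R^n$. Since $f_t$ is constant along the trajectories, we get $\tilde f\circ\Xi=f$ and may take $h:=\Xi^{-1}$.
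\end{proof}

The following two theorems are the main results of the paper.

\begin{Theorem}[\bf lower-$C^2$ functions are $C^2$ in suitable coordinates]\label{main}
Let $\ph\colon\R^n\to\R$ be lower-$C^2$ with critical set $K$. Then there is a homeomorphism $h$ of $\R^n$ such that $u:=\ph\circ h$ has the following properties:

{\bf(i)} $u$ is $C^2$ on $\R^n$, and $\{y\mid\nabla u(y)=0\}=h^{-1}(K)$.

{\bf(ii)} $u$ is smooth outside $h^{-1}(K)$, and $D^2u=0$ on $h^{-1}(K)$.
\end{Theorem}

\begin{proof}
By Lemmas~\ref{c11} and~\ref{smoothoff}, after multiplication by a positive constant, it suffices to consider a function $\tilde f$ that is smooth outside a closed set $K$ and satisfies \eqref{f1} and \eqref{f2}. There is nothing to prove if $K=\emptyset$. Otherwise take $g$ and $K'$ from Theorem~\ref{flat} with $\gamma=1$, and put $u:=\tilde f\circ g$.

Outside $K'$, the function $u$ is smooth, its gradient does not vanish, and \eqref{f1} gives
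$$
\|\nabla u\|\le2d(g;K)\|Dg\|,\qquad\|D^2u\|\le C\|Dg\|^2+2d(g;K)\|D^2g\|.
$$
Fix $y_0\in K'$. As $g$ is $2$-Lipschitz, \eqref{f2} yields $|u(y)-u(y_0)|\le C\|y-y_0\|^2$. Hence $u$ is differentiable at $y_0$ with $\nabla u(y_0)=0$. We also have $d(g(y);K)\le2\|y-y_0\|$. By Theorem~\ref{flat}(ii), it follows that $\nabla u(y)=o(\|y-y_0\|)$ as $y\to y_0$, both for $y\notin K'$ and, trivially, for $y\in K'$. Therefore $D^2u(y_0)$ exists and is zero. Using Theorem~\ref{flat}(ii) once more, we get $D^2u(y)\to0$ as $y\to y_0$, and so $u$ is $C^2$.
\end{proof}

\begin{Theorem}[\bf Moreau envelopes are $C^2$ in suitable coordinates]\label{envelope}
Let $\ph\colon\R^n\to\oR$ be proper, l.s.c., and prox-bounded. Then for each $\lm\in(0,\lm_\ph)$ there is a homeomorphism $h_\lm$ of $\R^n$ such that $u_\lm:=e_\lm\ph\circ h_\lm$ is $C^2$ and the following assertions hold:

{\bf(i)} $\nabla u_\lm(y)=0$ if and only if $x:=h_\lm(y)$ belongs to $\co P_\lm\ph(x)$, i.e., $x$ is a Clarke critical point of $e_\lm\ph$.

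{\bf(ii)} If $y$ is a local minimizer of $u_\lm$, then $h_\lm(y)$ is a local minimizer of $\ph$ with the same value.

{\bf(iii)} If $\ox\in{\rm dom}\,\ph$ is a local minimizer of $\ph$, then $h_\lm^{-1}(\ox)$ is a local minimizer of $u_\lm$ for all sufficiently small $\lm>0$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{moreau}(i), Theorem~\ref{main} applies to $-e_\lm\ph$. This gives $h_\lm$ and assertion (i). The other two assertions reduce to the relationships from \cite{KKMP}, whose finite-dimensional proof we recall.

Let $x$ be a local minimizer of $e_\lm\ph$, and let $w\in P_\lm\ph(x)$. Then $x$ also locally minimizes the majorant $\ph(w)+\|w-\cdot\|^2/(2\lm)$, and so $w=x$. Hence $\ph\ge e_\lm\ph\ge e_\lm\ph(x)=\ph(x)$ near $x$, which gives (ii).

Conversely, let $\ox$ be as in (iii). As $\ph$ has a quadratic minorant, we have $P_\lm\ph(\ox)=\{\ox\}$ for all small $\lm$. For such $\lm$ and for $x$ near $\ox$, every $w\in P_\lm\ph(x)$ is near $\ox$ by Proposition~\ref{moreau}(i). Thus $e_\lm\ph(x)\ge\ph(w)\ge\ph(\ox)=e_\lm\ph(\ox)$.
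\end{proof}

Combining these theorems with Lemma~\ref{c11} gives the classification announced in the introduction.

\begin{Corollary}
For a function $f\colon\R^n\to\R$, the following assertions are equivalent:

{\bf(i)} $f$ is topologically equivalent to $e_\lm\ph$ for some proper, l.s.c., and prox-bounded function $\ph$ and some $\lm\in(0,\lm_\ph)$.

{\bf(ii)} $f$ is topologically equivalent to a lower-$C^2$ function.

{\bf(iii)} $f$ is topologically equivalent to a $C^2$ function.
\end{Corollary}

Next we show that the conclusion of Theorem~\ref{main} cannot be strengthened to any prescribed continuity of the Hessian, and that its assumption cannot be relaxed to H\"older continuity of the gradient.

\begin{Proposition}
In every dimension $n\ge1$, we have the assertions:

{\bf(i)} Let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0+)=0$. Then some $C^{1,1}$ function with compact support is not topologically equivalent to any $C^2$ function $u$ whose Hessian has modulus of continuity at most a multiple of $\omega$ on each bounded set.

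{\bf(ii)} Some function that is $C^{1,\alpha}$ for all $\alpha<1$ is not topologically equivalent to any $C^2$ function.
\end{Proposition}

\begin{proof}
Choose decreasing dyadic numbers $r_k\le4^{-k}$ with $\omega(kr_k)\le k^{-3}$, and put $n_k:=\lceil k^{-2}r_k^{-n}\rceil$. Since $\sum_kn_kr_k^n<\infty$, we can place $n_k$ dyadic cubes of side $4r_k$, for all $k$ and in order of decreasing size, inside a bounded set without overlap. Let $b\ge0$ be smooth and positive exactly on $B_1(0)$, with $b(0)=1$. On a cube of side $4r_k$ with center $z$, put $\ph(x):=-d_kb((x-z)/r_k)$, and let $\ph:=0$ elsewhere. Take $d_k:=r_k^2$ for (i) and $d_k:=k^3r_k^2$ for (ii). Then $\ph$ has the stated regularity.

Suppose that $u=\ph\circ h$ is as in the respective assertion. For each of the balls $B=B_{r_k}(z)$, let $s$ be the distance from $h^{-1}(z)$ to the boundary of $h^{-1}(B)$. This boundary lies in the closure of the interior of $\{u=0\}$, and so $u$, $\nabla u$, and $D^2u$ vanish on it. Taylor's formula gives $d_k\le Ms^2\omega(s)$ in (i) and $d_k\le Ms^2$ in (ii), with $M$ independent of $B$. In both cases $s>kr_k$ for large $k$. The balls $B_s(h^{-1}(z))$ are disjoint and lie in a bounded set. However, $\sum_kn_k(kr_k)^n\ge\sum_kk^{n-2}=\infty$, a contradiction.
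\end{proof}

\begin{Remark}\rm
Unlike the passage to the envelope studied in \cite{KKMP}, the passage to a $C^2$ function cannot in general preserve {\em strong} local minimizers. Indeed, a strong local minimizer of a $C^2$ function is an isolated critical point. But the origin is a strong minimizer of the $C^{1,1}$ function $x^2(2+\sin(10\log|x|))$ on $\R$, and it is a limit of other local minimizers.
\end{Remark}

\section{Open Questions}\label{sec:open}

We have shown that, on $\R^n$, Moreau envelopes of proper l.s.c.\ prox-bounded functions and real-valued lower-$C^2$ functions are topologically equivalent to $C^2$ functions, and that this order of smoothness is optimal. The following questions are left unanswered.

\medskip
$\bullet$ Does Theorem~\ref{envelope} hold in infinite-dimensional Hilbert spaces, or in the reflexive spaces considered in \cite{KKMP}? Our proof depends on Lebesgue measure, and so does the obstruction to higher smoothness.

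\medskip
$\bullet$ Can the homeomorphism in Theorem~\ref{flat} be chosen quasiconformal? The construction above gives no uniform bound on its distortion.

\medskip
$\bullet$ Is every $C^{k,1}$ function on $\R^n$ topologically equivalent to a $C^{k+1}$ function when $k\ge2$ and $n\ge2$?

\medskip
$\bullet$ For which structured problems can the change of variables be computed, so that it becomes usable in second-order algorithms?

\begin{thebibliography}{99}\small

\bibitem{ACP} G. Alberti, M. Cs\"ornyei and D. Preiss, Structure of null sets in the plane and applications, in: {\em European Congress of Mathematics}, Eur. Math. Soc., Z\"urich, 2005, 3--22.

\bibitem{BG} A. M. Bruckner and C. Goffman, Differentiability through change of variables, {\em Proc. Amer. Math. Soc.} 61 (1976), 235--241.

\bibitem{CNS} L. Caffarelli, L. Nirenberg and J. Spruck, The Dirichlet problem for nonlinear second-order elliptic equations I. Monge--Amp\`ere equation, {\em Comm. Pure Appl. Math.} 37 (1984), 369--402.

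\bibitem{DD} D. Davis and D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, arXiv:1912.07146.

\bibitem{DPR} G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, {\em Ann. of Math.} 184 (2016), 1017--1039.

\bibitem{FK} J. Fischer and O. Kneuss, Bi-Sobolev solutions to the prescribed Jacobian inequality in the plane with $L^p$ bounds and applications to nonlinear elasticity, {\em J. Differential Equations} 266 (2019), 257--311.

\bibitem{Guan} B. Guan, The Dirichlet problem for Monge--Amp\`ere equations in non-convex domains and spacelike hypersurfaces of constant Gauss curvature, {\em Trans. Amer. Math. Soc.} 350 (1998), 4955--4971.

\bibitem{GS} J. Guan and A. M.-C. So, On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs, arXiv:2607.24122.

\bibitem{Guth} L. Guth, Recent progress in quantitative topology, {\em Surveys in Differential Geometry} 22 (2017), 191--216.

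\bibitem{KKMP} P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Local minimizers of nonconvex functions in Banach spaces via Moreau envelopes, arXiv preprint, November 2023.

\bibitem{Kuiper} N. H. Kuiper, On $C^1$-isometric imbeddings I, II, {\em Indag. Math.} 17 (1955), 545--556, 683--689.

\bibitem{LP} M. Laczkovich and D. Preiss, $\alpha$-variation and transformation into $C^n$ functions, {\em Indiana Univ. Math. J.} 34 (1985), 405--424.

\bibitem{LS} C. Lemar\'echal and C. Sagastiz\'abal, Practical aspects of the Moreau--Yosida regularization: theoretical preliminaries, {\em SIAM J. Optim.} 7 (1997), 367--385.

\bibitem{Moreau} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, {\em Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{Moser} J. Moser, On the volume elements on a manifold, {\em Trans. Amer. Math. Soc.} 120 (1965), 286--294.

\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, {\em Ann. of Math.} 60 (1954), 383--396.

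\bibitem{OS} T. Ohmoto and M. Shiota, $C^1$-triangulations of semialgebraic sets, {\em J. Topol.} 10 (2017), 765--775.

\bibitem{PR} R. A. Poliquin and R. T. Rockafellar, Generalized Hessian properties of regularized nonsmooth functions, {\em SIAM J. Optim.} 6 (1996), 1121--1137.

\bibitem{RLP} M. Renaud, A. Leclaire and N. Papadakis, On the Moreau envelope properties of weakly convex functions, arXiv:2509.13960.

\bibitem{RW} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, Berlin, 1998.

\bibitem{Stein} E. M. Stein, {\em Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\end{thebibliography}
\end{document}
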